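# Sampled Extremum Seeking on Quadratic Maps with Distinct Input Delays: A Settling-Time Lower Bound and a Predictor Cheaper than Hessian Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how many input delays an extremum-seeking controller can compensate. The map is quadratic with known curvature bounds, its $n$ inputs have known constant delays $D_1\le\dots\le D_n$, and its output is sampled without noise at frequency $\omega$. We prove that every controller, deterministic or stochastic, needs a worst-case time at least of order

$$D_n+\max_{1\le k\le n}\min\{k^2/\omega,\ D_{n-k+1}\log(1/\epsilon)\}$$

to locate the optimizer within $\epsilon$. We construct a deterministic controller that attains this order for every delay vector with $\omega D_n\ge n^{7/4}\log^2(1/\epsilon)$. It applies an open-loop dither to the $k$ slowest inputs and uses the other inputs to emulate feedback on them. For $k\le n/2$, estimating the Hessian block that couples the two groups takes at least of order $kn$ samples. The controller nevertheless computes each exact prediction from $O(nk^{4/5}+kn^{7/8})$ samples.

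## I. Introduction

Extremum seeking control (ESC) drives the input of an unknown map toward its optimizer using only output measurements. Its stability theory covers both periodic [9] and stochastic [10] perturbations.

Input delays can destabilize the search. In [12], they are compensated by predictor feedback built on a Hessian estimate. Other designs use sequential predictors [11] or a time-delay approach to averaging [17], and unknown time-varying delays are treated in [7]. In the last two designs, longer delays lead to slower convergence.

In [15], following the deterministic design in [13], Silva, Pellanda and Oliveira give a simple stochastic predictor for distinct input delays. They present as its main advantage that fast convergence requires no restriction on the delays or on the dimension. Their theorem fixes both and then takes the dither sufficiently fast. It leaves open how far this independence can go when the output is read at a finite rate. It also leaves open whether prediction must cost as much as estimating the Hessian entries involved.

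The closest lower bounds that we know come from optimization. For quadratics, they count delayed gradient steps [1], matrix–vector products [4], [14], or exact function values [5]. The last model is ours without delays, and at a fixed condition number the bound for quadratics in [5] is of order $n$. A trade-off between adaptive rounds and linear measurements is proved in [8] for low-rank recovery and related spectral problems. In these works, all coordinates of a query are chosen at the same moment. With distinct delays they are chosen at different moments, and hence with different information.

In this paper, we answer both questions for noise-free sampled measurements of quadratic maps with fixed curvature bounds.

1. If $k\ge64$ inputs have delay at least $D$, no controller can guarantee a decay rate above order $1/D$ until it has taken of order $k^2$ samples.
2. The coupling between slow and fast inputs need not be identified. An exact prediction costs $O(nk^{4/5}+kn^{7/8})$ samples. For any $\eta>0$, it costs $O_\eta(nk^{1/2+\eta})$ samples once $n$ exceeds a suitable polynomial in $k$.
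3. Together, these results determine the optimal settling time up to constant factors whenever $\omega D_n\ge n^{7/4}\log^2(1/\epsilon)$. Section V gives an example in which the optimal controller settles long before any controller could estimate the coupling accurately.

The lower bound covers every sampled implementation of the law in [15]. It does not contradict the theorem there, which concerns continuous measurements.

The construction borrows two ideas. Polynomial spaces that grow little under multiplication underlie the interference alignment of Cadambe and Jafar [2]. Halving a polynomial degree to save a square root is used in private information retrieval [16] and in Hrubeš's sum-of-squares identities [6], which suggested the form of our identity. Our setting adds the requirement that every measurement have rank one, with one factor fixed in advance.

## II. Preliminaries

The Euclidean, operator and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$. The $i$th coordinate vector is $e_i$, and $P_V$ is the orthogonal projection onto $V$. Logarithms are natural.

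The delays $0\le D_1\le\dots\le D_n$ are known and constant. We set $D_0=0$ and

$$\theta^D(t)=[\theta_1(t-D_1)\ \cdots\ \theta_n(t-D_n)]^T.$$

Fix $\kappa>1$. The class $\mathcal Q$ consists of the maps

$$Q(\theta)=y^*+\tfrac12(\theta-\theta^*)^TH(\theta-\theta^*),\qquad I\preceq-H\preceq\kappa I,\quad|\theta^*|\le1,$$

with $y^*$, $\theta^*$ and $H=H^T$ unknown. The measurements are

$$y_j=Q(\theta^D(t_j)),\qquad t_j=j/\omega,\quad j=1,2,\dots$$

Thus $\omega$ is a sampling frequency here, whereas in [15] it is a dither parameter.

A *controller* specifies the input $\theta(t)$ and an estimate $\hat\theta(t)$ as Borel functions of an independent random seed and of the samples with $t_j<t$. We take $\theta(t)=0$ for $t<0$. Memory, computation and input amplitudes are unrestricted.

For $0<\epsilon\le1/e$, put $\ell=\log(1/\epsilon)$. The *optimal settling time* $T_\epsilon$ is the infimum of the times $t$ for which some controller satisfies

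$$\mathbb P\{|\hat\theta(t)-\theta^*|\le\epsilon\}\ge2/3\qquad\text{for all }Q\in\mathcal Q.\tag{1}$$

The positive constants $c$ and $C$ depend only on $\kappa$ and may change from line to line. The symbol $\asymp$ denotes equality up to such constants.

We use two standard inequalities. The singular values of linear maps, in decreasing order, satisfy Weyl's inequality $s_{i+j-1}(L+L')\le s_i(L)+s_j(L')$. A $k\times k$ matrix $\Xi$ with independent standard Gaussian entries satisfies [3, Theorem II.13]

$$\mathbb P\{\|\Xi\|>3\sqrt k\}\le e^{-k/2}.\tag{2}$$

## III. A Predictor with Open-Loop Dither on the Slow Inputs

Predictor feedback rests on the relation

$$\nabla Q(\hat\theta)=\nabla Q(\hat\theta^D)+H(\hat\theta-\hat\theta^D).$$

It therefore needs the product of $H$ with a vector that has not yet reached the map. We use the equivalent form $\nabla Q(x)=\nabla Q(0)+Hx$.

For any center $\xi$ and amplitude $a>0$, four samples give

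$$Q(\xi+ap+av)-Q(\xi+ap)-Q(\xi+av)+Q(\xi)=a^2p^THv.\tag{3}$$

We call such a measurement a *probe*.

Call the last $k$ inputs *slow* and the others *fast*, and write $x=(x_{\rm F},x_{\rm S})$. Let $B=H_{\rm SF}\in\mathbb R^{k\times(n-k)}$ be the coupling block. Then

$$Hx=H\begin{bmatrix}x_{\rm F}\\0\end{bmatrix}+\begin{bmatrix}B^Tx_{\rm S}\\H_{\rm SS}\,x_{\rm S}\end{bmatrix}.\tag{4}$$

The first term takes $n$ probes whose slow components do not depend on $x$. The block $H_{\rm SS}$ can be measured once. The difficulty is $B^Tx_{\rm S}$: sending $x_{\rm S}$ through the slow inputs costs a long delay, and measuring $B$ costs $k(n-k)$ probes.

There is a third option. If $B$ is square, then

$$B^Tu=(B+B^T)u-Bu.$$

The matrix $B+B^T$ is determined by the $k(k+1)/2$ fixed probes $(e_i+e_j)^TB(e_i+e_j)$. The vector $Bu$ takes $k$ probes in which $u$ travels through the *fast* inputs. This saves a factor close to two. We now obtain a power saving.

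### A. The alignment identity

Let $\tau(k,n)$ be the least $J$ for which there are fixed vectors $p_1,\dots,p_J\in\mathbb R^k$ and affine maps $v_j,c_j:\mathbb R^k\to\mathbb R^n$ such that

$$B^Tu=\sum_{j=1}^J\big(p_j^TBv_j(u)\big)\,c_j(u)\qquad\text{for all }B\in\mathbb R^{k\times n},\ u\in\mathbb R^k.\tag{5}$$

Set $\tau(0,n)=0$. Reading every entry gives $\tau(k,n)\le kn$. Padding $B$ with zeros and cutting it into blocks gives

$$\tau(k,n)\le\lceil k/k_0\rceil\,\lceil n/n_0\rceil\,\tau(k_0,n_0).\tag{6}$$

**Lemma 1.** *Let $\nu,m\ge1$ and $b\ge2m$ be integers, and put $h(j)=\binom{\nu+j}{j}$. Then*

$$\tau\big(h(2m),h(b)\big)\le(2m+1)\,h(m)\,h(b+m).$$

*Proof.* Let $\mathcal P_j$ be the space of real homogeneous polynomials of degree $j$ in $\nu+1$ variables. Its dimension is $h(j)$. We identify polynomials with their coefficient vectors.

Since (5) is linear in $B$, it suffices to treat $B=fw^T$ with $f\in\mathcal P_{2m}$ and $w\in\mathcal P_b$. In that case, (5) reads

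$$(u^Tf)\,w=\sum_j(p_j^Tf)\,(v_j(u)^Tw)\,c_j(u).\tag{7}$$

Expand $\partial_z^\alpha=((\partial_z+\partial_{z'})-\partial_{z'})^\alpha$, apply it to $f(z)w(z')$, and set $z'=z$. This gives

$$\frac{\partial^\alpha f}{\alpha!}\,w=\sum_{\beta+\gamma=\alpha}\frac{(-1)^{|\gamma|}}{\beta!\,\gamma!}\,\partial^\beta(f\,\partial^\gamma w).$$

For $|\alpha|=2m$, the factor $\partial^\alpha f/\alpha!$ is the coefficient $f_\alpha$. Multiplying by $u_\alpha$ and summing yields

$$(u^Tf)\,w=\sum_{|\beta|+|\gamma|=2m}\frac{(-1)^{|\gamma|}u_{\beta+\gamma}}{\beta!\,\gamma!}\,\partial^\beta(f\,\partial^\gamma w).\tag{8}$$

Each term has either $|\beta|\le m$ or $|\gamma|<m$, but not both. Group the terms of the first kind by $\beta$ and those of the second kind by $\gamma$:

$$(u^Tf)\,w=\sum_{|\beta|\le m}\partial^\beta\big(f\cdot Y_\beta w\big)+\sum_{|\gamma|<m}X_\gamma\big(f\cdot\partial^\gamma w\big).\tag{9}$$

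Here $Y_\beta$ and $X_\gamma$ are homogeneous differential operators of orders $2m-|\beta|$ and $2m-|\gamma|$. Their coefficients are constant in $z$ and linear in $u$.

Every term of (9) has the form $X(f\cdot Yw)$. The product $f\cdot Yw$ lies in $\mathcal P_d$, where $d=b+|\beta|$ in the first sum and $d=b+2m-|\gamma|$ in the second.

Point evaluations span the dual of $\mathcal P_d$. Hence there are $h(d)$ fixed points $\zeta_j$ and polynomials $\varphi_j$ such that $g=\sum_jg(\zeta_j)\varphi_j$ for every $g\in\mathcal P_d$. Therefore

$$X(f\cdot Yw)=\sum_{j=1}^{h(d)}f(\zeta_j)\,(Yw)(\zeta_j)\,X\varphi_j.$$

This has the form required in (7), with

$$p_j=(\zeta_j^\alpha)_{|\alpha|=2m},\qquad v_j^Tw=(Yw)(\zeta_j),\qquad c_j=X\varphi_j.$$

The vectors $p_j$ do not depend on $u$, and $v_j,c_j$ are affine in $u$. The total number of terms is

$$\sum_{i=0}^mh(i)h(b+i)+\sum_{i=0}^{m-1}h(i)h(b+2m-i).$$

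Each summand is at most $h(m)h(b+m)$. In the first sum, this holds because $h$ increases. In the second, the ratios $h(j+1)/h(j)=1+\nu/(j+1)$ decrease, so $h(b+2m-i)/h(b+m)\le h(m)/h(i)$. ∎

**Lemma 2.** *(a) There is an absolute constant $C_0$ such that, for all $k,n\ge1$,*

$$\tau(k,n)\le C_0\big(nk^{4/5}+kn^{7/8}\big).$$

*(b) For every $\eta>0$ there is $K$ such that $\tau(k,n)\le50K\,nk^{1/2+\eta}$ whenever $n\ge(4k)^K$.*

*Proof.* (a) Take $\nu=2m$ and $b=6m$. Put $k_0=h(2m)=\binom{4m}{2m}$ and $n_0=h(b)=\binom{8m}{2m}$. The coefficient $\binom Nr$ lies between $\Phi/(N+1)$ and $\Phi$, where $\Phi=N^N/(r^r(N-r)^{N-r})$. It follows that

$$\frac{16^m}{4m+1}\le k_0\le16^m,\qquad\frac{89.8^m}{8m+1}\le n_0\le90^m,$$

$$h(m)h(7m)=\binom{3m}{m}\binom{9m}{2m}\le\Big(\frac{27}{4}\cdot\frac{9^9}{4\cdot7^7}\Big)^m\le795^m.$$

Since $795/(16\cdot89.8)<0.554$, Lemma 1 gives $\tau(k_0,n_0)\le C_1\,0.56^mk_0n_0$ with an absolute constant $C_1\ge1$.

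Choose the largest $m\ge0$ with $16^m\le k$ and $90^m\le n$. By (6), or by the trivial bound if $m=0$,

$$\tau(k,n)\le4C_1\,0.56^mkn.$$

By maximality, $16^{m+1}>k$ or $90^{m+1}>n$. Since $0.56<\min\{16^{-1/5},90^{-1/8}\}$, we obtain $0.56^m\le2\max\{k^{-1/5},n^{-1/8}\}$. This proves (a).

(b) Let $K\ge4$ be an integer, and let $m$ be the least positive integer with $(K/2)^{2m}\ge k$. Then $4^{m-1}\le(K/2)^{2(m-1)}\le k$. With $\nu=b=Km$, we have

$$h(2m)\ge(K/2)^{2m}\ge k,\qquad h(b)\le4^{Km}\le(4k)^K\le n.$$

Also $2m+1\le3^m$, $h(m)\le(e(K+1))^m$ and $h(b+m)\le2^mh(b)$. Lemma 1 and (6) give

$$\tau(k,n)\le2n(25K)^m\le50K\,n\,k^{\log(25K)/(2\log(K/2))}.$$

The exponent tends to $1/2$ as $K\to\infty$. ∎

### B. The controller

Fix $k\in\{0,\dots,n\}$, and take $\xi=0$ and $a=1$ in (3).

To set coordinate $i$ of the point evaluated by sample $j$, hold $\theta_i$ at the desired value on $(t_{j-1}-D_i,\,t_j-D_i]$. This is admissible if $t_{j-1}\ge D_i$ and the value depends only on samples taken no later than $t_{j-1}-D_i$. Inputs that are not specified are zero.

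*Initialization.* Skip $\lceil\omega D_n\rceil$ samples. Obtain $\nabla Q(0)$ from the $2n$ values $Q(\pm e_i)$, and obtain $H_{\rm SS}$ from $k^2$ probes. All these inputs are fixed in advance. Set $x=0$. This phase ends at

$$t_{\rm in}=\big(\lceil\omega D_n\rceil+2n+4k^2\big)/\omega.$$

*Cycle.* Repeat the following steps, with $\hat\theta$ equal to the current $x$.

1. Skip $\lceil\omega D_{n-k}\rceil$ samples.
2. Probe $e_i^TH(x_{\rm F},0)$ for $i=1,\dots,n$.
3. Probe $p_j^TBv_j(x_{\rm S})$ for $j\le\tau(k,n)$, where $B$ is padded with zero columns.
4. Compute $Hx$ from (4) and (5), and update

$$x\leftarrow x+\frac2{\kappa+1}\big(\nabla Q(0)+Hx\big).\tag{10}$$

Each cycle lasts

$$\Delta=\big(\lceil\omega D_{n-k}\rceil+4n+4\tau(k,n)\big)/\omega.$$

## IV. Stability and Settling-Time Analysis

The following theorem is the main result. Define

$$\Lambda=D_n+\max_{1\le k\le n}\min\{k^2/\omega,\ \ell D_{n-k+1}\}.$$

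**Theorem 1.** *In the setting of Section II, for all $n$, all delays, all $\omega>0$ and all $0<\epsilon\le1/e$,*

$$c\Lambda\le T_\epsilon\le C\big(\Lambda+\ell^2n^{7/4}/\omega\big).$$

*In particular, $T_\epsilon\asymp\Lambda$ whenever $\omega D_n\ge\ell^2n^{7/4}$. The upper bound is achieved by a deterministic controller whose estimate remains within $\epsilon$ of $\theta^*$ afterward.*

It follows from two statements about convergence rates.

**Theorem 2.** *For every $k\in\{0,\dots,n\}$, $Q\in\mathcal Q$ and integer $r\ge0$, the controller of Section III satisfies*

$$|\hat\theta(t)-\theta^*|\le\Big(\frac{\kappa-1}{\kappa+1}\Big)^r\qquad\text{for all }t>t_{\rm in}+r\Delta.$$

*The cycle length $\Delta$ does not depend on the $k$ largest delays.*

**Theorem 3.** *There is $\rho\in(0,1)$, depending only on $\kappa$, with the following property. Let $k\ge64$ be a multiple of $8$, and suppose that $k$ inputs have delay at least $D>0$. For every controller and every $0\le t\le k^2/(128\omega)$, some $Q\in\mathcal Q$ satisfies*

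$$\mathbb P\Big\{|\hat\theta(t)-\theta^*|>\frac{\rho^{1+t/D}}{2\kappa}\Big\}\ge0.98.$$

### A. Proof of Theorem 2

In each cycle, the slow components of the sampled points are zero, coordinate vectors, or the vectors $p_j$. They form a periodic sequence independent of the measurements, so they can be issued in advance.

The fast components depend only on the current $x$. Their delays are at most $D_{n-k}$, so Step 1 makes them admissible.

By (3)–(5), the product $Hx$ is computed exactly. Since $\nabla Q(0)+Hx=H(x-\theta^*)$, the update (10) multiplies the error by $I+2H/(\kappa+1)$. This matrix has norm at most $(\kappa-1)/(\kappa+1)$, and the initial error is at most one. ∎

*Remark.* Identity (3) holds for any center and amplitude. Each channel may therefore center its four values at the estimate available when it begins to issue them. The input is then a held estimate plus an arbitrarily small dither, as in classical ESC, and Theorem 2 is unchanged.

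### B. Proof of Theorem 3

Put

$$q=\frac k8,\qquad\sigma=\frac{\kappa-1}8,\qquad\lambda=\frac{e^{-10}}{980\kappa^2},\qquad\rho=\lambda\sigma.$$

Let $\mathbb S$ be the space of symmetric $k\times k$ matrices with the Frobenius inner product. For $G\in\mathbb S$, define $A(G)=\frac{\kappa+1}2I+\sigma G$ and

$$Q_G(\theta)=e_1^T\theta_{\rm S}-\tfrac12\theta_{\rm S}^TA(G)\theta_{\rm S}-\tfrac12|\theta_{\rm F}|^2.\tag{11}$$

If $\|G\|\le4$, then $I\preceq A(G)\preceq\kappa I$ and $Q_G\in\mathcal Q$. The optimizer is then $(0,x(G))$, where

$$x(G)=A(G)^{-1}e_1,\qquad1/\kappa\le|x(G)|\le1.$$

For a subspace $W\subset\mathbb S$, define $L_x^W:\mathbb S\to\mathbb R^k$ by $L_x^WM=(P_{W^\perp}M)x$. Let $s_W(x)$ be its $q$th largest singular value. This number measures the uncertainty left in $Gx$ once $P_WG$ is known. For $W=\{0\}$, direct calculation gives

$$L_x^0(L_x^0)^*=\tfrac12\big(|x|^2I+xx^T\big).\tag{12}$$

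Call a set $\mathcal X\subset\mathbb R^k$ *$\delta$-thin* if some subspace $V$ of dimension at most $q/2$ satisfies

$$|x-x'|^2\le8|P_V(x-x')|^2+32\delta^2\qquad\text{for all }x,x'\in\mathcal X.\tag{13}$$

Every ball of radius $\delta$ is $\delta$-thin. We show that the points where the gradient is well known form a thin set, and that the optimizer is unlikely to enter a thin set chosen in advance.

**Lemma 3.** *If $\dim W\le k^2/128$, then $\{x:s_W(x)\le\delta\}$ is $\delta$-thin.*

*Proof.* Let $\{M_i\}$ be an orthonormal basis of $W$, and put $\Gamma=\sum_iM_i^2$. Then $\Gamma\succeq0$ and $\operatorname{tr}\Gamma=\dim W$. By (12), every $d\in\mathbb R^k$ satisfies

$$d^T\Gamma d=\tfrac{k+1}2|d|^2-\|L_d^W\|_F^2.\tag{14}$$

In particular, $\Gamma\preceq kI$. Let $V$ be spanned by the eigenvectors of $\Gamma$ with eigenvalues above $k/8$. Then $\dim V\le k/16=q/2$, and

$$d^T\Gamma d\le k|P_Vd|^2+\tfrac k8|d|^2.\tag{15}$$

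Now let $d=x-x'$, where $s_W(x),s_W(x')\le\delta$. All singular values of $L_d^W=L_x^W-L_{x'}^W$ are at most $|d|$. By Weyl's inequality, fewer than $2q$ of them exceed $2\delta$. Thus

$$\|L_d^W\|_F^2\le\tfrac k4|d|^2+4k\delta^2.$$

By (14), $d^T\Gamma d\ge\frac k4|d|^2-4k\delta^2$. Comparison with (15) gives (13). ∎

**Lemma 4.** *Let $G$ be Gaussian in $\mathbb S$, with arbitrary mean and covariance $k^{-1}P_{W^\perp}$. If $\delta>0$ and $\mathcal X$ is a fixed $\rho\delta$-thin Borel set, then*

$$\mathbb P\{\|G\|\le3,\ x(G)\in\mathcal X,\ s_W(x(G))>\delta\}\le e^{-q}.$$

*Proof.* Choose a maximal set

$$\mathcal Z\subset\{x\in\mathcal X:|x|\le1,\ s_W(x)>\delta\}$$

whose points are more than $7\rho\delta$ apart. It is finite. By (13), the projections of its points onto $V$ are more than $\rho\delta$ apart. Comparing volumes in $V$ shows that any ball of radius $2\sigma\delta$ contains at most

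$$(1+4/\lambda)^{q/2}\le(5/\lambda)^{q/2}\tag{16}$$

points of $\mathcal Z$.

For $z\in\mathcal Z$, define

$$\mathcal E_z=\{G:\|G\|\le3,\ |A(G)z-e_1|\le7\kappa\rho\delta\},$$

$$\mathcal E'_z=\{G:\|G\|\le4,\ |A(G)z-e_1|\le2\sigma\delta\}.$$

By maximality of $\mathcal Z$, the event in the lemma is contained in $\bigcup_z\mathcal E_z$. On $\mathcal E'_z$ we have $|z-x(G)|\le2\sigma\delta$, so (16) yields

$$\sum_z\mathbb P(\mathcal E'_z)\le(5/\lambda)^{q/2}.\tag{17}$$

Fix $z$. Since $s_W(z)>\delta$, there is a $q$-dimensional subspace $U\subset W^\perp$ on which $|Mz|\ge\delta\|M\|_F$. In the ball of radius $\delta$ about the origin of the $q$-dimensional space $Uz$, choose a maximal set of points more than $14\kappa\lambda\delta$ apart. By volume, it has $N\ge(14\kappa\lambda)^{-q}$ elements. Write them as $M_1z,\dots,M_Nz$, with $M_i\in U$ and $\|M_i\|_F\le1$.

Adding $M_i$ to $G$ changes $A(G)z-e_1$ by $\sigma M_iz$, and these changes are more than $14\kappa\rho\delta$ apart. Hence the sets $\mathcal E_z+M_i$ are pairwise disjoint. They lie in $\mathcal E'_z$ because $7\kappa\lambda\le1$. Both statements also hold for the sets $\mathcal E_z-M_i$.

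The density $\phi$ of $G$ on its affine support satisfies

$$\phi(G+M_i)+\phi(G-M_i)\ge2e^{-k\|M_i\|_F^2/2}\phi(G)\ge2e^{-4q}\phi(G).$$

Integrating over $\mathcal E_z$ and summing over $i$ gives $\mathbb P(\mathcal E'_z)\ge Ne^{-4q}\,\mathbb P(\mathcal E_z)$. Together with (17),

$$\sum_z\mathbb P(\mathcal E_z)\le e^{4q}(14\kappa\lambda)^q(5/\lambda)^{q/2}=(980e^8\kappa^2\lambda)^{q/2}=e^{-q}.\qquad∎$$

We now complete the proof of Theorem 3. Run the controller on $Q_G$, with $G=(\Xi+\Xi^T)/(2\sqrt k)$ independent of the seed. This matrix has covariance $k^{-1}\mathrm{Id}$ on $\mathbb S$. By (2), $\mathbb P\{\|G\|>3\}\le e^{-k/2}$.

Let $\psi_j$ be the slow component of $\theta^D(t_j)$. Given the seed and the earlier samples, observing $y_j$ is equivalent to observing $\langle G,\psi_j\psi_j^T\rangle$. If $t_j<D$, then $\psi_j=0$.

Group the samples with $D\le t_j<t$ by the value of $\lfloor t_j/D\rfloor$, and number the nonempty groups $1,\dots,R$ in time order. Then $R\le\min\{t/D,\ k^2/128\}$. Every slow delay is at least $D$, so all the vectors $\psi_j$ of a group are determined by the seed and the earlier groups.

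Let $W_r$ be the span of the matrices $\psi_j\psi_j^T$ from the first $r$ groups, with $W_0=\{0\}$. Then $\dim W_r\le\omega t\le k^2/128$. Conditionally on the seed and the first $r$ groups, $W_{r+1}$ is fixed and $G$ is Gaussian with covariance $k^{-1}P_{W_r^\perp}$. This follows by induction on $r$, since each group reveals linear functionals of $G$ that are fixed by the preceding history.

Put $\delta_r=\rho^r/(2\kappa)$. When $\|G\|\le3$, equation (12) gives

$$s_{W_0}(x(G))\ge|x(G)|/\sqrt2>\delta_0.$$

If also $|\hat\theta(t)-\theta^*|\le\delta_{R+1}$, then one of the following holds.

- For some $0\le r<R$, we have $s_{W_r}(x(G))>\delta_r$ and $s_{W_{r+1}}(x(G))\le\rho\delta_r$.
- We have $s_{W_R}(x(G))>\delta_R$ and $|x(G)-\hat\theta_{\rm S}(t)|\le\rho\delta_R$.

In the first case, condition on the seed and the first $r$ groups, and apply Lemmas 3 and 4. In the second, condition on the seed and all the groups, and apply Lemma 4 to a ball. We obtain

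$$\mathbb P\{\|G\|\le3,\ |\hat\theta(t)-\theta^*|\le\delta_{R+1}\}\le\Big(1+\frac{k^2}{128}\Big)e^{-k/8}\le33e^{-8}<0.012.$$

Since $\mathbb P\{\|G\|\le3\}\ge1-e^{-32}$, some fixed $G$ with $\|G\|\le3$ has error at most $\delta_{R+1}$ with probability below $0.02$. Finally, $\delta_{R+1}\ge\rho^{1+t/D}/(2\kappa)$. ∎

### C. Proof of Theorem 1

*Lower bound.* Suppose that (1) holds at time $t$. The two maps $-\frac12|\theta\pm e_n|^2$ give identical samples before time $D_n$, and there are no samples before time $1/\omega$. Their optimizers are at distance two. Hence $t\ge\max\{D_n,1/\omega\}$.

Fix $k$, and put $D=D_{n-k+1}$. We show that $\min\{k^2/\omega,\ell D\}\le Ct$. This is immediate if $D=0$. If $k<64$, it follows from $t\ge1/\omega$.

Otherwise, apply Theorem 3 to the $8\lfloor k/8\rfloor\ge k/2$ slowest inputs. Either $t>k^2/(512\omega)$, or $\epsilon>\rho^{1+t/D}/(2\kappa)$. Since $t\ge D$, the second alternative gives $\ell D\le t\log(2\kappa/\rho^2)$. Thus $\Lambda\le Ct$.

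*Upper bound.* Theorem 2 gives, for every $k$,

$$T_\epsilon\le C\Big[D_n+\frac{k^2}\omega+\ell D_{n-k}+\frac{\ell\,(n+\tau(k,n))}\omega\Big].\tag{18}$$

Choose

$$k=\min\Big\{n,\ \big\lceil\max\{\sqrt{\omega\Lambda},\ \ell n^{7/8}\}\big\rceil\Big\}.$$

Then $k^2\le4(\omega\Lambda+\ell^2n^{7/4})$ and $k\ge n^{7/8}$. The latter implies $n\le nk^{4/5}\le kn^{7/8}$, so Lemma 2(a) gives

$$\ell\,(n+\tau(k,n))\le C\ell kn^{7/8}\le C(k^2+\ell^2n^{7/4}).$$

If $k=n$, then $D_{n-k}=0$. If $k<n$, then $(k+1)^2/\omega>\Lambda$, so the term with index $k+1$ in the definition of $\Lambda$ forces $\ell D_{n-k}\le\Lambda$. Substitution in (18) completes the proof. ∎

### D. The cost of estimating the coupling

The saving in Lemma 2 cannot be obtained by estimating $B$ more efficiently. For comparison with the next bound, note that the estimate $\hat B=0$ always has Frobenius error at most $(\kappa-1)\sqrt k/2$.

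**Proposition 1.** *Let $n\ge64$, $1\le k\le n/2$ and $\omega t\le kn/4$. For any delays, any controller and any estimate $\hat B$ formed by time $t$, some $Q\in\mathcal Q$ satisfies*

$$\mathbb P\{\|\hat B-B\|_F\ge(\kappa-1)\sqrt k/100\}\ge0.99.$$

*Proof.* Use the Gaussian family (11) with $G$ of size $n$, acting on all the inputs. Conditioning one sample at a time shows that, given the history, $G$ is Gaussian with covariance $n^{-1}P_{W^\perp}$, where $\dim W\le kn/4$.

The symmetric matrices supported on the two coupling blocks form a space of dimension $k(n-k)\ge kn/2$. It meets $W^\perp$ in a subspace of dimension $d\ge kn/4\ge16$. On this subspace, $\sqrt n\,G$ is conditionally a translate of a standard Gaussian vector $g$. For every fixed $g_0$,

$$\mathbb P\{|g-g_0|^2\le d/16\}\le e^{d/16}\,\mathbb E\,e^{-|g-g_0|^2}\le e^{d/16}3^{-d/2}<0.001.$$

Hence, with probability above $0.999$,

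$$2\|\hat B-B\|_F^2\ge\sigma^2d/(16n)\ge\sigma^2k/64.$$

Restricting to $\|G\|\le3$ by (2) and averaging gives the required map. ∎

## V. Examples

**Equal delays.** Let every delay equal $D$, with $\omega D\ge n$. With $k=n$, the initialization alone determines $\theta^*$. With $k=0$, inequality (18) gives $T_\epsilon\le C\ell D$. Together with the lower bound,

$$T_\epsilon\asymp D+\min\{n^2/\omega,\ \ell D\}.$$

Up to a constant factor, no controller improves on the better of identifying the whole map and taking one gradient step per delay.

**Two delay levels.** Let $k$ inputs have delay $D$ and the others have no delay. Suppose that $\omega D\ge n$ and $k\ge\ell n^{7/8}$. Applying (18) with this $k$ and with zero, and using the lower bound, gives

$$T_\epsilon\asymp D+\min\{k^2/\omega,\ \ell D\}.$$

In this range, the undelayed inputs and their unknown coupling to the delayed ones do not affect the order of the settling time.

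**A polynomial separation.** In the second example, take $D=1$, $k=\lceil n^{9/10}\rceil$, $\omega=k^2$ and $\ell=n^{1/40}$. As $n\to\infty$, the times are as follows.

| Task | Time required |
|---|---|
| Locate $\theta^*$ within $\epsilon$ | $\asymp1$ |
| Do so after lengthening every delay to $D$ | $\asymp n^{1/40}$ |
| Estimate $B$ to the accuracy in Proposition 1 | at least $cn^{1/10}$ |

Thus both equalizing the delays and first identifying the coupling lose a power of $n$.

## VI. Conclusion

For noise-free sampled measurements of quadratic maps with fixed curvature bounds, delay-independent convergence has a cost that no dither or predictor can remove: compensating $k$ long delays requires of order $k^2$ samples. Exact prediction does not, however, require knowing how the slow inputs are coupled to the fast ones. These two facts determine the optimal settling time up to constant factors for every delay vector with $\omega D_n\ge n^{7/4}\log^2(1/\epsilon)$.

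Below that threshold, the bounds remain valid but do not match in general. Better bounds on $\tau(k,n)$ would extend the matching range. The power savings are asymptotic in the dimension, and we have not optimized the dependence on $\kappa$. Measurement noise and nonquadratic maps are left for future work.
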